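# One Parameter per Objective: Global Policy Gradient Convergence and Optimal Sample Complexity for Multi-Objective Queue Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Multi-Objective Reinforcement Learning (MORL), a recent global guarantee for policy gradient assumes that the map from parameters to the $M$ returns is locally invertible. This suggests that $M$ parameters may suffice even when the state space is huge. We show that they do on Server Queues, a standard MORL benchmark. For the softmax policy with one parameter per queue, we prove that the return map is a diffeomorphism onto the relative interior of the set of achievable returns, at every load and every discount factor. The proof uses a branching representation of the queue and a correlation inequality for point processes. We deduce that policy gradient converges to the global optimum of every smooth concave scalarization. We also give a model-free variance-reduced method that finds an $\varepsilon$-optimal policy from $\tilde{\mathcal O}(1/\varepsilon)$ episodes, without strong concavity and with no explicit dependence on $M$. The dependence on $\varepsilon$ is optimal up to a logarithm.

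## Introduction

A MORL agent maximizes a scalarization $f(\mathbf J(\theta))$ of $M$ expected returns. Even for concave $f$, this objective is not concave in the policy parameter $\theta$, so global guarantees need structure. Zhang et al. (2021) assume that $\theta$ can be locally recovered from the occupancy measure. Guidobene, Benedetti, and Arapovic (2025) move this requirement to the return vector $\mathbf J(\theta)\in\mathbb R^M$ (their Assumption 5) and state a sample complexity of $\tilde{\mathcal O}(M^5/\varepsilon^2)$. On Server Queues they measure about $M^4/\varepsilon^3$. They do not check the assumption on that environment.

Their assumption no longer mentions the state space. We therefore ask: *on Server Queues, can a policy with only $M$ parameters invert the return map, and what sample complexity does that allow?*

Existing theory does not answer this. Bhandari and Russo (2024) use closure of the policy class under policy improvement. Agarwal et al. (2021) use tabular policies or pay an approximation error, and Grosof, Maguluri, and Srikant (2024) treat queues with tabular updates. For concave MORL, Ganesh and Aggarwal (2026) obtain $\tilde{\mathcal O}(\varepsilon^{-2})$ under uniform Fisher non-degeneracy, up to an approximation error. The exponent $2$ cannot be improved under weak gradient domination alone (Cesani, Papini, and Restelli 2026). The $\tilde{\mathcal O}(1/\varepsilon)$ rate of Fatkhullin, He, and Hu (2024) needs strong concavity and a uniformly Lipschitz inverse. Small softmax schedulers are studied, largely empirically, by Tran, Nguyen, and Scheinberg (2022) and Che, Dong, and Namkoong (2024).

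Queueing theory knows our policy as the *relative priority* rule (Haviv and van der Wal 2007). The question of whether a parametric family reaches all achievable performance vectors goes back to Mitrani and Hine (1977); see also Hassin, Puerto, and Fernández (2009) and Gupta, Hemachandra, and Venkateswaran (2018). That work concerns steady-state means, which solve a finite linear system. We treat discounted returns, allow overload, and determine the sign pattern of the Jacobian. To our knowledge, ours is the first global convergence proof for policy gradient in this class.

**Main results.**

- Raising one parameter strictly lowers every other return. Up to a common shift of the parameters, the return map is a diffeomorphism onto the relative interior of the achievable set (Theorem 1).
- With weight decay, approximate stationary points are approximately optimal among all work-conserving policies (Theorem 2). Unregularized policy gradient converges to the global optimum from every initialization (Theorem 3).
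- A method that tracks only the return vector needs $\tilde{\mathcal O}(1/\varepsilon)$ episodes (Theorem 4). For the benchmark's fairness objective this is $M^0/\varepsilon$, compared with the general $M^5/\varepsilon^2$.
- In the worst case, every learner needs $\Omega(1/\varepsilon)$ episodes (Theorem 5).

## Problem Formulation

**Problem Setting**

We use the following discounted version of Server Queues (Bai, Agarwal, and Aggarwal 2022). There are $M\ge2$ classes of jobs, with unknown arrival rates $\lambda_i>0$ and total load $\Lambda=\sum_i\lambda_i$. The arrival vectors $X_0,X_1,\dots$ are independent and have independent $\mathrm{Poisson}(\lambda_i)$ coordinates. The system starts empty, and the queue lengths follow

$$s_0=X_0,\qquad s_{t+1}=s_t-e_{a_t}+X_{t+1}.$$

The action $a_t$ selects a nonempty queue, and the reward is the unit vector $e_{a_t}$. If $s_t=0$, the server idles and we set $a_t=0$, $e_0=0$. For $\gamma\in(0,1)$, let

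$$H=\frac1{1-\gamma},\qquad \mathbf J(\pi)=\mathbb E\sum_{t\ge0}\gamma^te_{a_t}.$$

Let $\Omega$ be the set of returns of all such *work-conserving* policies, including randomized and history-dependent ones. It is convex. The number of jobs $|s_t|$ does not depend on the policy, so $\Omega$ lies in a hyperplane orthogonal to $\mathbf 1$.

**Problem Goal**

We compete with $f^*=\sup_\Omega f$ using the policies

$$\pi_\theta(i|s)=\frac{s_ie^{\theta_i}}{\sum_js_je^{\theta_j}},\qquad\theta\in\mathbb R^M,$$

with $\pi_\theta(i|0)=0$. Write $\mathbf J(\theta)=\mathbf J(\pi_\theta)$ and $F=f\circ\mathbf J$.

**Assumption 1**

$f:\mathbb R^M\to\mathbb R$ is concave, $\|\nabla f\|_\infty\le C$, and $\nabla f$ is $L$-Lipschitz in the Euclidean norm.

The benchmark uses a multiple of $-\sum_i1/(J_i+\sigma)$ with $\sigma>0$. Once each summand is extended linearly below zero, this satisfies Assumption 1 with $C$ and $L$ independent of $M$.

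The derivatives of $\log\pi_\theta$ are bounded. Hence $\mathbf J$ is smooth with bounded derivatives, and $\nabla F$ has a finite Lipschitz constant $L_F$.

## The Return Map

Let $A_{ij}(\theta)=\partial J_i/\partial\theta_j$. Shift invariance gives $A\mathbf 1=0$, and work conservation gives $\mathbf 1^\top A=0$. For $i\neq j$, define

$$\phi_{ij}(\theta)=\mathbb E[\pi_\theta(i|s_0)\pi_\theta(j|s_0)]\ \ge\ \tfrac14e^{-\Lambda}\lambda_i\lambda_je^{-|\theta_i-\theta_j|}.\tag{1}$$

The inequality comes from the event $s_0=e_i+e_j$.

**Theorem 1**

For all $\lambda$ and $\gamma$:

(i) $A_{ij}(\theta)\le-\phi_{ij}(\theta)/H<0$ for all $\theta$ and $i\ne j$.

(ii) $\mathbf J$ is a diffeomorphism from $\mathbf 1^\perp$ onto the relative interior of $\Omega$.

Since the rows and columns of $A$ sum to zero, part (i) gives

$$d^\top Ad=-\frac12\sum_{i\ne j}A_{ij}(d_i-d_j)^2\ \ge\ \frac{\mathcal Q_\theta(d)}H,\qquad\mathcal Q_\theta(d):=\frac12\sum_{i\ne j}\phi_{ij}(d_i-d_j)^2.\tag{2}$$

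Thus the return map has a convex image and a locally Lipschitz inverse, which is the structure postulated by Guidobene, Benedetti, and Arapovic (2025). The Lipschitz constant cannot be uniform, because $\Omega$ is bounded and $\mathbf 1^\perp$ is not. The optimum may also lie at infinity. Our convergence results allow for both.

Part (i) does not hold state by state. Start instead from $s_0=e_2+e_3$, with $e^\theta=(1,w,1)$ and rates tending to zero. A class-1 job arriving in slot $1$ is delayed with probability tending to

$$\frac w{(1+w)^2}+\frac w{2(1+w)},$$

and later arrivals find the system empty. This probability decreases for $w>3$, so raising $\theta_2$ then *helps* class 1. A proof must therefore use the law of the arrivals.

We also need that $\pi_\theta$ nearly maximizes the linear scalarization with weights $\theta$.

**Lemma 1**

For all $\theta$ and all $x\in\Omega$, $\ \langle\theta,x-\mathbf J(\theta)\rangle\le B:=H\ln(2+\Lambda H)$.

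## Variance-Reduced Return Feedback

### Importance Sampling

An *episode* runs $\pi_\theta$ in slots $0,\dots,K$, where $K$ is drawn independently with $\Pr[K=t]=(1-\gamma)\gamma^t$. Its expected length is $H$. Set

$$R=He_{a_K},\qquad\omega=\prod_{t=0}^K\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)},$$

where idle slots contribute the factor $1$. Then $\mathbb E R=\mathbf J(\theta)$ and $\mathbb E[(\omega-1)R]=\mathbf J(\theta')-\mathbf J(\theta)$.

### Algorithm

---

**Algorithm 1: Variance-Reduced Return Feedback**

**Input:** step size $\eta$, decay $\beta$, batch size $N$, epoch length $m$, number of epochs $T$.

1. Set $\theta=\nabla f(0)/\beta$.
2. Repeat $T$ times:
   - Set $\hat J$ to the average of $R$ over $N$ episodes of $\pi_\theta$.
   - Repeat $m$ times:
     - Set $\theta'=\theta+\eta(\nabla f(\hat J)-\beta\theta)$.
     - Sample one episode of $\pi_\theta$ and set $\hat J\leftarrow\hat J+(\omega-1)R$.
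     - Set $\theta\leftarrow\theta'$.
3. Output $\theta_{out}=\theta$.

---

The recursion for $\hat J$ is the return estimator of Guidobene, Benedetti, and Arapovic (2025), with the roles of the two policies exchanged. No policy gradient is estimated: by (2), $\nabla f(\mathbf J)$ is itself an ascent direction. Using marginal utilities as priorities is the idea behind gradient scheduling (Stolyar 2005).

## Analysis and Sample Efficiency

### Bounding the Variance

Theorem 1 lets us charge the noise of a step to the progress that the step makes.

**Lemma 2**

If $\|\theta'-\theta\|_\infty\le\delta:=1/(16H)$, then, with $\kappa:=36H^6$,

$$\mathbb E\|(\omega-1)R\|^2\le\kappa\,\langle\theta'-\theta,\mathbf J(\theta')-\mathbf J(\theta)\rangle.$$

### Stationary Points

If $\nabla F=A^\top\nabla f=0$, then (2) forces $\nabla f$ to be a multiple of $\mathbf 1$. So every stationary point is globally optimal. A small gradient is not enough, because the softmax saturates. Weight decay removes this obstacle.

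**Theorem 2**

Let Assumption 1 hold and $\beta>0$. If $\|\nabla F(\theta)-\beta\theta\|_1\le\beta$, then

$$f^*-F(\theta)\le c\,\beta\ln(2+C/\beta),$$

where $c$ is polynomial in $M$, $H$, $e^\Lambda$ and $1/\min_i\lambda_i$.

At bounded load, any polynomial stationarity guarantee for $F-\frac\beta2\|\theta\|^2$ therefore becomes a polynomial global guarantee.

### Global Convergence

**Theorem 3**

Let Assumption 1 hold and $0<\eta\le1/L_F$. For every $\theta_0$, the iterates $\theta_{k+1}=\theta_k+\eta\nabla F(\theta_k)$ satisfy $F(\theta_k)\to f^*$.

**Theorem 4**

Let Assumption 1 hold, and choose

$$\beta=\frac\varepsilon{3B},\qquad\eta=\min\Big\{\frac1{9\kappa L},\frac\delta{2C},\frac1{2\beta}\Big\},\qquad m=\Big\lceil\frac3{\eta\beta}\Big\rceil,$$

$$N=\Big\lceil\frac{8LH^2}\varepsilon\Big\rceil,\qquad T=\Big\lceil\log_2\Big(2+\frac{2LH^2}\varepsilon\Big)\Big\rceil.$$

Then Algorithm 1 achieves $\mathbb E[f^*-F(\theta_{out})]\le\varepsilon$, and the number of episodes is

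$$T(N+m)=\tilde{\mathcal O}\Big(1+\frac{LH^7+CH^2}\varepsilon\Big).$$

The hidden factors are logarithms of $2+\Lambda H$ and $2+LH^2/\varepsilon$. The algorithm needs only an upper bound on $\Lambda$, and it outputs a single stationary policy. The proof applies to any MORL problem with $\|\mathbf r\|\le1$ for which Lemmas 1 and 2 hold with some $B,\delta,\kappa$.

### Lower Bound

**Theorem 5**

For every $\gamma$ there is $\varepsilon_0>0$ with the following property. For all $M\ge2$ and $L>0$, there is an $f$ satisfying Assumption 1 with $C=LH$ such that, if $\varepsilon\le\varepsilon_0L$, any learner with expected gap at most $\varepsilon$ on all queues with $\Lambda\le1$ needs at least $L/(2^{16}H^4\varepsilon)$ episodes. The learner may use and output arbitrary policies.

## Conclusion

On Server Queues, one parameter per objective makes the return map invertible. This gives global convergence of policy gradient and a sample complexity that is optimal in $\varepsilon$ up to a logarithm. Our proofs use unit service times, Poisson arrivals and an empty start, and we have not optimized the powers of $H$. Class-dependent service times and networks of queues remain open.

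# Appendix

Throughout, $w_i=e^{\theta_i}$, $\nu_i(x)=\lambda_iw_ie^{-w_ix}$ and $\nu=\sum_i\nu_i$. Convolutions are taken on $[0,\infty)$.

## A Auxiliary Lemmas

**Lemma A.1**

Fix $u\in\mathbb R^M$. Let $V^*,Q^*$ be the optimal value functions for the scalar reward $\langle u,e_a\rangle$.

(i) If $s_i,s_j>0$ and $u_i\ge u_j$, then $0\le Q^*(s,i)-Q^*(s,j)\le u_i-u_j$.

(ii) From any initial state $s$, with idle slots contributing zero,

$$V^*(s)-V^{\pi_\theta}(s)\le\mathbb E\sum_t\gamma^t\Big(\max_{i:\,s_{t,i}>0}u_i-u_{a_t}\Big).$$

*Proof.* This is the classical interchange argument. Relabeling one job and keeping the schedule shows that $0\le V^*(b+e_i)-V^*(b+e_j)\le u_i-u_j$ for every state $b$. For $i\ne j$, take $b=s-e_i-e_j+X_1$. Then

$$Q^*(s,i)-Q^*(s,j)=u_i-u_j-\gamma\,\mathbb E[V^*(b+e_i)-V^*(b+e_j)],$$

which gives (i). In particular, it is optimal to serve a waiting class with the largest $u_i$. Part (ii) follows from (i) and the identity $V^*(s)-V^{\pi_\theta}(s)=\mathbb E\sum_t\gamma^t[V^*(s_t)-Q^*(s_t,a_t)]$. □

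*Proof of Lemma 1.* The policy is a softmax over the $|s_t|$ waiting jobs, so its mean logit is within $\ln|s_t|$ of the largest. Apply Lemma A.1(ii) with $u=\theta$. Then use $\mathbb E|s_t|\le\Lambda(t+1)$ and Jensen's inequality. □

**Lemma A.2**

For $i\ne j$ and $t\ge0$,

$$\phi_{ij}=\int_0^\infty v\,\nu_i(v)\nu_j(v)\,e^{-\int_0^v\nu}\,dv,\qquad\mathbb E[\pi_\theta(i|s_t)\pi_\theta(j|s_t)]\le(t+1)^2\phi_{ij}.$$

*Proof.* We have

$$\pi_\theta(i|s)\pi_\theta(j|s)=w_iw_j\int_0^\infty v\,s_is_je^{-v\langle w,s\rangle}dv,\qquad\mathbb Ee^{-v\langle w,X_t\rangle}=e^{-\int_0^v\nu}.$$

Write $s_t=b+X_t$, where $b$ is independent of $X_t$ and $0\le b\le X_0+\dots+X_{t-1}$. For the Poisson law,

$$\frac{\mathbb E[s_{t,i}e^{-vw_is_{t,i}}\mid b]}{\mathbb Ee^{-vw_iX_{t,i}}}=e^{-vw_ib_i}(b_i+\lambda_ie^{-vw_i})\le(b_i+\lambda_i)e^{-vw_i},$$

with equality if $b_i=0$. Taking $b=0$ gives the formula for $\phi_{ij}$. In general, the conditional expectation of the product is at most $(1+b_i/\lambda_i)(1+b_j/\lambda_j)\phi_{ij}$. Bounding $b$ by the cumulative arrivals, which are independent across classes, gives the inequality. □

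## B Proof of Theorem 1

### B.1 A Branching Representation

Mark each slot independently with probability $1-\gamma$. Let $K$ be the first marked slot and $I\le\infty$ the first idle slot. Then $J_i=H\Pr[a_K=i]$. The process restarts after slot $I$, so

$$J_i=\frac H{\Pr[K\le I]}\,\Pr[K<I,\ a_K=i].\tag{3}$$

The denominator does not depend on $\theta$.

We describe the slots before $I$ by a branching process in a virtual time, as is done for processor sharing (Grishechkin 1992). A root, which has no class, sits at time $0$. An individual at time $t$ has class-$k$ children at times $t+x$, where $x$ ranges over a Poisson process of intensity $\nu_k$. Since $\nu$ is bounded, each bounded time interval contains finitely many individuals.

Regard the non-root individuals as jobs, served in the order of their times. The root's children are $X_0$, and the children of the job served in slot $n$ are $X_{n+1}$. Each waiting class-$k$ job carries an exponential clock of rate $w_k$. By memorylessness, this is the queue under $\pi_\theta$ up to slot $I$.

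Mark every individual, including the root, with probability $1-\gamma$. Let $y(u)$ be the probability that some marked individual has time at most $u$. Let $y_k(u)$ be the probability that, in addition, the earliest one has class $k$. Then

$$y(0)=1-\gamma,\qquad y_i(\infty)=\gamma\Pr[K<I,\ a_K=i].$$

Put $z=1-y$. The earliest marked individuals of the subtrees of the root's children form a Poisson process, with class-$k$ intensity $(1-\gamma)\nu_k+\nu*dy_k$. Hence $y_k$ has a density $\psi_k$, and

$$z=\gamma e^{-\nu*y},\qquad\psi_k=z\,[(1-\gamma)\nu_k+\nu*\psi_k].\tag{4}$$

Let $\psi=\sum_k\psi_k=y'$ and $\mu=(1-\gamma)\delta_0+\psi(u)\,du$. The function $z$ is positive and decreasing, and $0<\psi/z\le\nu(0)$.

For $t<u$, define the continuous kernel

$$G(t,u)=\sum_{n\ge1}\int_{t=u_0<u_1<\dots<u_n=u}\ \prod_{k=1}^nz(u_k)\nu(u_k-u_{k-1})\,du_1\cdots du_{n-1}.$$

Set $Z(t,\ell)=1+\int_t^\ell G(t,u)\,du$ and $Z(t)=Z(t,\infty)$. The Volterra equation $\varphi=b+z\,(\nu*\varphi)$ has the unique locally bounded solution

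$$\varphi(u)=b(u)+\int_0^ub(t)G(t,u)\,dt.\tag{5}$$

Applying this to (4) gives

$$\psi=(1-\gamma)G(0,\cdot),\qquad y(\ell)=(1-\gamma)Z(0,\ell),\qquad y_i(\ell)=(1-\gamma)\int_0^\ell\nu_i(t)z(t)Z(t,\ell)\,dt.\tag{6}$$

Since $z$ decreases, so does $Z(t)$, and $1\le Z(t)\le Z(0)\le H$. For integrable $b$, (5) gives $\int\varphi=\int Zb$.

### B.2 Two Supporting Lemmas

We use the following comparison theorem (Georgii and Küneth 1997, Theorem 1.1). Let two finite point processes on a bounded interval have positive densities $p_1,p_2$ with respect to the unit-rate Poisson process. Suppose that

$$\frac{p_1(\xi\cup\{u\})}{p_1(\xi)}\le\frac{p_2(\xi'\cup\{u\})}{p_2(\xi')}\qquad\text{whenever }\xi\subseteq\xi'\text{ and }u\notin\xi'.$$

Then the first process is stochastically dominated by the second. The link between log-convex gaps and positive correlation, on which the next proof rests, goes back to Burton and Waymire (1986).

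**Lemma B.1**

(i) $Z(t,\ell)/Z(0,\ell)$ is nondecreasing in $\ell>t$.

(ii) $\psi/y$ is nonincreasing.

(iii) $Z\psi$ is nonincreasing.

*Proof.* Let $\Pi_{t,\ell}$ be the point process on $(t,\ell)$ that gives the configuration $u_1<\dots<u_n$ the weight $\prod_kz(u_k)\nu(u_k-u_{k-1})$, with $u_0=t$. The empty configuration has weight $1$. The normalizing constant is $Z(t,\ell)$, and the intensity is

$$\rho_{t,\ell}(u)=G(t,u)Z(u,\ell)/Z(t,\ell).$$

Insert a point $u$ at distance $x$ from its predecessor (possibly $u_0$) and $x'$ from its successor. The weight is multiplied by

$$z(u)\,\frac{\nu(x)\nu(x')}{\nu(x+x')},$$

or by $z(u)\nu(x)$ if there is no successor, in which case we put $x'=\infty$. As a sum of decreasing exponentials, $\nu$ is decreasing and log-convex. So this factor is nonincreasing in $x$ and in $x'\in(0,\infty]$.

Condition on the points of $\Pi_{0,\ell}$ in $(0,t]$. The remaining points have weights of the same form with some $u_0\le t$. By the comparison theorem, they are dominated by $\Pi_{t,\ell}$.

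Next, shift $\Pi_{t,\ell}$ by $-t$. This replaces $z$ by $z(\cdot+t)\le z$, so the shifted process is dominated by $\Pi_{0,\ell-t}$.

The intensities are continuous, so these two dominations give

$$\rho_{0,\ell}(u)\le\rho_{t,\ell}(u)\le\rho_{0,\ell-t}(u-t)\qquad(t<u<\ell).$$

Letting $\ell\downarrow u$ yields

$$\frac{G(0,u)}{Z(0,u)}\le\frac{G(t,u)}{Z(t,u)}\le\frac{G(0,u-t)}{Z(0,u-t)}.$$

Since $\partial_uZ(t,u)=G(t,u)$, the first inequality gives (i). By (6), the outer inequality gives (ii). Letting $\ell\to\infty$ instead yields $G(0,u)Z(u)\le G(0,u-t)Z(u-t)$, which is (iii). □

Fix $i$. Let $p=\psi_i/\psi$ on $(0,\infty)$ and $p(0)=0$.

**Lemma B.2**

For all $v>0$ and $\ell\ge0$,

$$\int_{[0,\ell]}[p(r+v)-p(r)]\,\mu(dr)\ge(1-\gamma)^2\,\frac{\nu_i(v)z(v)}{\psi(v)}.$$

*Proof.* Let $P=y_i/y$. By (6) and Lemma B.1(i),

$$P'\ge(1-\gamma)\nu_iz/y>0.\tag{7}$$

Differentiating $y_i=Py$ gives $p=P+P'y/\psi$. By Lemma B.1(ii), for $r>0$,

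$$p(r+v)\psi(r)\ge P(r+v)\psi(r)+P'(r+v)y(r)=\frac d{dr}\big[y(r)P(r+v)\big].$$

Also, $\int_{[0,\ell]}p\,d\mu=y(\ell)P(\ell)$. Counting the atom of $\mu$ at $0$, the integral in the statement is therefore at least

$$(1-\gamma)[p(v)-P(v)]+y(\ell)[P(\ell+v)-P(\ell)].$$

The second term is nonnegative. The first equals $(1-\gamma)P'(v)y(v)/\psi(v)$, and (7) concludes. □

### B.3 Differentiating the Return

Fix $j\ne i$, and let a dot denote $\partial/\partial\theta_j$. Put $\zeta(x)=x\nu_j(x)$, so that $\dot\nu=\zeta'$ and $\zeta(0)=0$. The kernels $\nu_k$ are exponential, so (4) is a smooth system of ordinary differential equations for the functions $\nu_k*y$ and $\nu_k*\psi_i$. We may therefore differentiate it in $\theta_j$:

$$\dot y=z\,(\zeta*\mu)+z\,(\nu*\dot y),\qquad\dot\psi_i=z\,(\zeta*\psi_i)'-\dot y\,\psi_i/z+z\,(\nu*\dot\psi_i).\tag{8}$$

By (5), $\|\dot y\|_1\le H\|\zeta\|_1$ and $\|\dot\psi_i\|_1\le H(\|\zeta'\|_1+\nu(0)\|\dot y\|_1)$. These bounds are locally uniform in $\theta$. By Fubini's theorem, $\partial y_i(\infty)/\partial\theta_j=\int\dot\psi_i$ for almost every $\theta_j$. This suffices, since both sides of Theorem 1(i) are continuous.

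Let $h=zZ$. Splitting off the first step in the series for $G$ gives

$$Z(t)=1+\int_t^\infty\nu(u-t)h(u)\,du.$$

So $h$ is decreasing and has a bounded continuous derivative. From (8) and integration by parts,

$$-\int\dot\psi_i=\int Z\psi_i\,\dot y/z-\int(-h')\,(\zeta*\psi_i).\tag{9}$$

The bounded function $g=-h'/z$ satisfies

$$g(t)=(\psi Z/z)(t)+\int_t^\infty\nu(u-t)z(u)g(u)\,du.$$

We iterate this identity. The remainder tends to zero because the series for $Z(t)$ converges. Hence

$$g(t)=(\psi Z/z)(t)+\int_t^\infty G(t,u)\,(\psi Z/z)(u)\,du.\tag{10}$$

Define

$$W(r,u)=\zeta(u-r)+\int_r^u\zeta(t-r)\,\frac{z(t)}{z(u)}\,G(t,u)\,dt.$$

By (5) and (8), $\dot y(u)/z(u)=\int_{[0,u)}W(r,u)\,\mu(dr)$. By (10) and Tonelli's theorem,

$$\int(-h')\,(\zeta*\psi_i)=\int_0^\infty Z(u)\psi(u)\int_{[0,u)}W(r,u)\,p(r)\,\mu(dr)\,du.$$

Both terms in (9) are finite. Substituting $u=r+v$, we obtain

$$-\int\dot\psi_i=\int_0^\infty\!\!\int_{[0,\infty)}\chi_v(r)\,[p(r+v)-p(r)]\,\mu(dr)\,dv,\qquad\chi_v(r)=(Z\psi)(r+v)\,W(r,r+v).\tag{11}$$

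### B.4 End of Proof

*Part (i).* Every term of $G(t,u)$ contains the factor $z(u)$. After it cancels, $W(r,r+v)$ depends on $r$ only through factors $z(r+\cdot)$, so it is nonincreasing in $r$. By Lemma B.1(iii), $\chi_v$ is nonincreasing too. It is also continuous and nonnegative, and $\chi_v(0)\ge\psi(v)\zeta(v)$.

Write $\chi_v(r)=\int_0^{\chi_v(0)}\mathbb 1[\chi_v(r)\ge x]\,dx$. Each level set is an interval $[0,\ell]$ or $[0,\infty)$, so Lemma B.2 applies to it. Then (11) gives

$$-\int\dot\psi_i\ge(1-\gamma)^2\int_0^\infty v\,\nu_i(v)\nu_j(v)z(v)\,dv\ge\gamma(1-\gamma)^2\phi_{ij}.$$

The last step uses $z(v)\ge\gamma e^{-\int_0^v\nu}$ and Lemma A.2. Now (3) gives $-A_{ij}\ge\phi_{ij}/H$.

*Part (ii).* By (2), $d^\top Ad>0$ for every nonzero $d\in\mathbf 1^\perp$. So on $\mathbf 1^\perp$, the map $\mathbf J$ is strictly monotone and is a local diffeomorphism into the hyperplane containing $\Omega$. It is therefore injective, and its image lies in the relative interior of $\Omega$.

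Conversely, suppose $\Omega$ contains the relative ball of radius $r>0$ around $x$. Lemma 1 gives $\langle\theta,\mathbf J(\theta)-x\rangle\ge r\|\theta\|-B$ on $\mathbf 1^\perp$. The vector field $\mathbf J-x$ thus points outward on a large sphere in $\mathbf 1^\perp$. By Brouwer's theorem, it has a zero. □

## C Bounding the Variance

*Proof of Lemma 2.* Let $d=\theta'-\theta$. Let $\omega_t$ be the product of the likelihood ratios up to slot $t$, with $\omega_{-1}=1$. Each ratio lies in $[e^{-2\delta},e^{2\delta}]$. Its conditional variance is

$$\frac{\mathbb V(e^{d_a})}{(\mathbb Ee^{d_a})^2}\le e^{4\delta}\,\mathbb V(d_a)=\frac{e^{4\delta}}2\sum_{i\ne j}\pi_\theta(i|s_t)\pi_\theta(j|s_t)(d_i-d_j)^2.$$

We have $e^{4\delta}\le3/2$ and $\gamma e^{4\delta}\le1-1/(2H)$. Since $(\omega_t)$ is a martingale independent of $K$, Lemma A.2 gives

$$\mathbb E(\omega-1)^2=\sum_t\gamma^t\,\mathbb E(\omega_t-\omega_{t-1})^2\le\sum_t\gamma^te^{4\delta(t+1)}(t+1)^2\mathcal Q_\theta(d)\le24H^3\mathcal Q_\theta(d).$$

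On the other hand, by (2),

$$\langle d,\mathbf J(\theta')-\mathbf J(\theta)\rangle\ge\frac1H\int_0^1\mathcal Q_{\theta+xd}(d)\,dx\ge\frac{e^{-4\delta}}H\mathcal Q_\theta(d)\ge\frac2{3H}\mathcal Q_\theta(d).$$

Combining these bounds with $\|R\|\le H$ proves the lemma. □

## D Convergence of Policy Gradient

In this section, $c$ denotes constants, possibly different in each occurrence, that are polynomial in $M,H,e^\Lambda$ and $1/\min_i\lambda_i$. For sets of classes $S,U$, write

$$x(S)=\sum_{i\in S}x_i,\quad b(S)=\sup_{x\in\Omega}x(S),\quad g_S=\min_{i\in S}\theta_i-\max_{j\notin S}\theta_j,\quad\Gamma(S,U)=\mathbf 1_S^\top A\mathbf 1_U.$$

Let $\sigma$ sort $\theta$ in decreasing order, and let $S_l=\{\sigma(1),\dots,\sigma(l)\}$ for $l<M$. For $u=\nabla f(\mathbf J(\theta))$, put $d_l=u_{\sigma(l)}-u_{\sigma(l+1)}$. Then

$$u=u_{\sigma(M)}\mathbf 1+\sum_ld_l\mathbf 1_{S_l},\qquad\langle\nabla F,\mathbf 1_U\rangle=\sum_ld_l\,\Gamma(S_l,U).\tag{12}$$

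**Lemma D.1**

Let $S$ and $U$ be nonempty proper subsets of $[M]$.

(i) $0\le b(S)-\mathbf J(S)\le ce^{-g_S}$.

(ii) If $g_U\ge0$, then $e^{-g_U}/c\le\Gamma(U,U)\le ce^{-g_U}$.

(iii) If $S\ne U$ are nested, then $0\le\Gamma(S,U)\le\min\{\Gamma(U,U),\,ce^{-g_S-g_U}\}$.

(iv) $e^{-|\theta_i-\theta_j|}|u_i-u_j|\le c\|\nabla F\|_1$ for all $i,j$.

*Proof.* Let $V,Q$ be the value functions of $\pi_\theta$ for the reward vector $\mathbf 1_S$. When a job of $S$ is waiting, a job outside $S$ is served with probability at most $|s|e^{-g_S}$. Lemma A.1(ii) then bounds both $V^*(s)-V(s)$ and $Q^*(s,a)-Q(s,a)$ by $c(1+|s|)e^{-g_S}$. This proves (i).

Since the rows and columns of $A$ sum to zero,

$$\Gamma(S,U)=\sum_{i\in S,\,j\notin U}|A_{ij}|\ \text{ if }S\subseteq U,\qquad\Gamma(S,U)=\sum_{i\notin S,\,j\in U}|A_{ij}|\ \text{ if }S\supseteq U.$$

Hence $0\le\Gamma(S,U)\le\Gamma(U,U)$ for nested sets. Together with (1) and Theorem 1, this also gives the lower bound in (ii).

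By the policy gradient theorem,

$$\Gamma(S,U)=\sum_t\gamma^t\,\mathbb E\sum_{i\in U,\,j\notin U}\pi_\theta(i|s_t)\pi_\theta(j|s_t)\,[Q(s_t,i)-Q(s_t,j)].$$

Here $\pi_\theta(i|s)\pi_\theta(j|s)\le|s|e^{\theta_j-\theta_i}\le|s|e^{-g_U}$ and $0\le Q\le H$. Taking $S=U$ completes (ii).

For (iii), consider each pair $(i,j)$ in the sum.

- If $S$ separates $i$ from $j$, then $\theta_i-\theta_j\ge g_S+g_U$. To see this, compare both with a class in the symmetric difference of $S$ and $U$.
- Otherwise, $Q^*(s,i)=Q^*(s,j)$ by Lemma A.1(i). So $|Q(s,i)-Q(s,j)|\le c(1+|s|)e^{-g_S}$.

Summing over pairs and slots proves (iii).

For (iv), write $u$ as a multiple of $\mathbf 1$ plus $\sum_kD_k\mathbf 1_{U_k}$, where the $U_k$ are its proper upper level sets and $D_k>0$. These sets are nested, so

$$D_k\Gamma(U_k,U_k)\le\langle\nabla F,\mathbf 1_{U_k}\rangle\le\|\nabla F\|_1.$$

Suppose $u_i>u_j$. Summing over the $U_k$ that separate $i$ from $j$ gives $|A_{ij}|(u_i-u_j)\le M\|\nabla F\|_1$. Now apply Theorem 1 and (1). □

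### D.1 Proof of Theorem 2

Write $g_l=g_{S_l}\ge0$ and $v_l=\mathbf 1_{S_l}-(l/M)\mathbf 1$. Then $\|v_l\|_\infty\le1$ and

$$\langle\theta,v_l\rangle=\frac1M\sum_{i\in S_l,\,j\notin S_l}(\theta_i-\theta_j)\ge\frac{g_l}2.\tag{13}$$

Since $\nabla F\perp\mathbf 1$, the hypothesis, (12) and Lemma D.1 give

$$\beta(g_l/2-1)\le\langle\nabla F,\mathbf 1_{S_l}\rangle\le cCe^{-g_l}.\tag{14}$$

Hence every $g_l$ is at most $c\ln(2+C/\beta)$. Projecting the hypothesis onto $\mathbf 1^\perp$ then gives

$$\|\nabla F\|_1\le c\beta\ln(2+C/\beta).$$

By Lemma D.1(iv), $|d_l|e^{-g_l}\le c\|\nabla F\|_1$ for all $l$. We claim that also $d_l\ge-c\|\nabla F\|_1$. This is immediate if $g_l<2$. If $g_l\ge2$, the middle term of (14) is nonnegative. Then (12) and Lemma D.1(iii) give

$$d_l\,\Gamma(S_l,S_l)\ge-ce^{-g_l}\sum_{k\ne l}|d_k|e^{-g_k},$$

and the claim follows from Lemma D.1(ii).

Finally, let $x\in\Omega$. By concavity and Lemma D.1(i),

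$$f(x)-F(\theta)\le\sum_ld_l\,[x(S_l)-\mathbf J(S_l)]\le\sum_l\big(c\,d_l^+e^{-g_l}+Hd_l^-\big)\le c\|\nabla F\|_1.\qquad□$$

### D.2 Proof of Theorem 3

The function $F$ is bounded, and each step increases it by at least $\frac\eta2\|\nabla F\|^2$. So $\nabla F(\theta_k)\to0$ and $\theta_{k+1}-\theta_k\to0$. Let $u_k=\nabla f(\mathbf J(\theta_k))$.

*Step 1: $u_k$ converges.* Let $\bar u$ be a limit point. Pass to a subsequence along which $\sigma$ is fixed and $\mathbf J(\theta_k)\to\bar x$, with $\bar u=\nabla f(\bar x)$. Let $\mathcal C$ consist of $[M]$ and those $S_l$ for which $d_l$ has a nonzero limit.

For each such $S_l$, Lemma D.1(iv) gives $g_{S_l}\to\infty$. Hence $\bar x(S)=b(S)$ for all $S\in\mathcal C$, by Lemma D.1(i). By (12), $\bar u$ lies in the span of $\{\mathbf 1_S:S\in\mathcal C\}$.

Two limit points with the same $\mathcal C$ therefore satisfy $\langle\bar u-\bar u',\bar x-\bar x'\rangle=0$. Cocoercivity of $-\nabla f$ then gives $\bar u=\bar u'$. So the bounded sequence $u_k$ has finitely many limit points. Since $u_{k+1}-u_k\to0$, it converges to some $\bar u$.

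*Step 2: the parameters order themselves like $\bar u$.* If $\bar u_i\ne\bar u_j$, then $|\theta_{k,i}-\theta_{k,j}|\to\infty$ by Lemma D.1(iv). The steps vanish, so after some time $k_0$ all these differences are nonzero and keep their signs.

Suppose that one of them has the opposite sign to $\bar u_i-\bar u_j$. Then the sorted order at time $k_0$ contains adjacent classes $i,j$ with $\theta_{k_0,i}>\theta_{k_0,j}$ and $\bar u_i<\bar u_j$. Let $U$ consist of $i$ and the classes ranked above it.

We claim that $g_U(\theta_k)\to\infty$. Take $i'\in U$ and $j'\notin U$.

- If $\bar u_{i'}\ne\bar u_{j'}$, then $\theta_{k,i'}-\theta_{k,j'}\to+\infty$ by the choice of $k_0$.
- Otherwise, one of $\bar u_i,\bar u_j$ differs from their common value. That class is ranked between $i'$ and $j'$ at time $k_0$ and diverges from both, with the same conclusion.

Thus $U$ is one of the sets $S_l$ at all large times. The lowest-ranked class in $U$ then has limiting value $\bar u_i$, since classes in $U$ with other values stay above $i$. Likewise, the highest-ranked class outside $U$ has limiting value $\bar u_j$. So the coefficient of $\mathbf 1_U$ in (12) tends to $\bar u_i-\bar u_j<0$.

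Every other $S_l$ is a cut between two adjacent classes. If they have the same limiting value, then $d_l=o(1)$. If not, then $e^{-g_{S_l}}=o(1)$. By Lemma D.1(ii) and (iii),

$$\langle\nabla F(\theta_k),\mathbf 1_U\rangle=\Gamma(U,U)\,\big(\bar u_i-\bar u_j+o(1)\big)<0$$

for large $k$. So $\langle\theta_k,\mathbf 1_U-(|U|/M)\mathbf 1\rangle$ eventually decreases. By (13) it tends to $+\infty$, a contradiction.

*Step 3: optimality.* By Step 2, every proper upper level set $S$ of $\bar u$ has $g_S\to\infty$. So $\mathbf J(S)\to b(S)$. The vector $\bar u$ is a multiple of $\mathbf 1$ plus a nonnegative combination of these $\mathbf 1_S$. Since $u_k\to\bar u$ and $\Omega$ is bounded,

$$0\le f^*-F(\theta_k)\le\sup_{x\in\Omega}\langle u_k,x-\mathbf J(\theta_k)\rangle\to0.\qquad□$$

## E Proof of Theorem 4

Put $v=\beta\theta$ and $\alpha=\eta\beta\le1/2$. With $u=\nabla f(\hat J)$, the update reads $v'=(1-\alpha)v+\alpha u$. So $v$ stays in the convex hull of the gradients of $f$, and $\|\theta'-\theta\|_\infty\le2C\eta\le\delta$.

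Our potential is the Fenchel gap

$$\mathcal E(v,x)=\sup_{x'\in\mathbb R^M}\big[f(x')-\langle v,x'\rangle\big]-\big[f(x)-\langle v,x\rangle\big].$$

It is nonnegative, convex in $v$ and $L$-smooth in $x$. It vanishes when $v=\nabla f(x)$, so it is finite along the run. By Lemma 1,

$$f^*-F(\theta)\le\mathcal E(\beta\theta,\mathbf J(\theta))+\beta B.\tag{15}$$

*One step.* Let $\Delta=(\omega-1)R$. Convexity gives $\mathcal E(v',\hat J)\le(1-\alpha)\mathcal E(v,\hat J)$. Smoothness then gives

$$\mathcal E(v',\hat J+\Delta)\le(1-\alpha)\mathcal E(v,\hat J)-\langle u-v',\Delta\rangle+\frac L2\|\Delta\|^2.$$

Here $u-v'=(1-\alpha)(\theta'-\theta)/\eta$. Conditionally on the past, Lemma 2 yields

$$\mathbb E\langle u-v',\Delta\rangle\ge\frac1{2\eta\kappa}\,\mathbb E\|\Delta\|^2\ge\frac{9L}2\,\mathbb E\|\Delta\|^2.$$

*One epoch.* Index the steps of an epoch by $k=0,\dots,m$. Let $\hat E_k=\mathbb E\,\mathcal E(v_k,\hat J_k)$ and $E_k=\mathbb E\,\mathcal E(v_k,\mathbf J(\theta_k))$. We have shown that

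$$\hat E_{k+1}\le(1-\alpha)\hat E_k-4L\,\mathbb E\|\Delta_k\|^2.$$

Since $m\ge3/\alpha$, it follows that

$$\hat E_m\le\hat E_0/8,\qquad L\sum_k\mathbb E\|\Delta_k\|^2\le\hat E_0/4.$$

The error $\hat J_k-\mathbf J(\theta_k)$ is a martingale. Its initial value is conditionally centered, with second moment at most $H^2/N$. Therefore

$$L\,\mathbb E\|\hat J_m-\mathbf J(\theta_m)\|^2\le\frac{LH^2}N+\frac{\hat E_0}4,\qquad\hat E_0\le E_0+\frac{LH^2}{2N}.$$

A nonnegative $L$-smooth function $\varphi$ satisfies $\|\nabla\varphi\|^2\le2L\varphi$, and hence $\varphi(x+e)\le2\varphi(x)+L\|e\|^2$. Applying this to $\mathcal E(v_m,\cdot)$ gives

$$E_m\le\frac{\hat E_0}2+\frac{LH^2}N\le\frac{E_0}2+\frac{5LH^2}{4N}.$$

*All epochs.* Initially $v=\nabla f(0)$ and $\|\mathbf J\|\le H$, so $\mathcal E\le LH^2/2$. After $T$ epochs, the expected gap $\mathcal E$ is at most

$$2^{-T}\,\frac{LH^2}2+\frac{5LH^2}{2N}\le\frac{2\varepsilon}3.$$

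Since $\beta B=\varepsilon/3$, (15) concludes the proof. □

## F Proof of Theorem 5

Let $\lambda_1=\ell:=1/(16H^3)$, and let the other rates sum to $1/2$. For $h\in(0,1]$, let $\lambda'$ agree with $\lambda$ except that $\lambda_1'=(1+h)\ell$. Primes denote returns under $\lambda'$. Put

$$x^\circ=J_1(0)\ge\Pr[X_0=e_1]\ge\ell/2.$$

Take $f(x)=-\frac L2(x_1-x^\circ)^2$ for $x_1\in[0,H]$, extended linearly outside this interval.

By Theorem 1, $J_1(-e_1)<x^\circ<J_1(e_1)$. By continuity, these inequalities persist under $\lambda'$ for $h\le h_0$. The threshold $h_0$ depends only on $\gamma$, because these policies treat classes $2,\dots,M$ as a single class. So $f^*=0$ in both models.

Fix any policy. The event $a_t=1$ requires a class-1 arrival by slot $t$. It therefore has probability at most $\ell(t+1)$ under $\lambda$. On this event, the likelihood ratio of $X_0,\dots,X_t$ is at least

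$$(1+h)e^{-h\ell(t+1)}\ge(1+h)\big(1-h\ell(t+1)\big).$$

Summing over $t$ gives

$$J_1'\ge(1+h)J_1-2h\ell^2\sum_t\gamma^t(t+1)^2\ge(1+h)J_1-h\ell/4.$$

Let $r=h\ell/16$. If $J_1\ge x^\circ-r$, then $J_1'\ge x^\circ+2r$. Hence no policy has its first return within $r$ of $x^\circ$ in both models.

Reveal to the learner all the arrivals in its $n$ episodes. The Kullback–Leibler divergence between the two models is

$$nH\ell\,\big(h-\ln(1+h)\big)\le nH\ell h^2/2.$$

Suppose $n\le1/(H\ell h^2)$. By Pinsker's inequality, the total variation distance is at most $1/2$. In one of the models, the output then misses $x^\circ$ by more than $r$ with probability at least $1/4$. Its expected gap is at least $Lr^2/8=Lh^2\ell^2/2^{11}$.

Choose $h$ so that this equals $2\varepsilon$. This is possible when $\varepsilon/L\le\varepsilon_0:=h_0^2\ell^2/2^{12}$. A successful learner must then have

$$n>\frac1{H\ell h^2}=\frac L{2^{16}H^4\varepsilon}.\qquad□$$
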